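# Large-β Convergence Boundary and Chaos of a Belief Propagation Algorithm for a Three-Node Biological Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Link weights of a biological network can be inferred from perturbation data by belief propagation with a Gaussian approximation. Choo and Kim gave a sufficient condition for this scheme to converge for three nodes and two experiments, where the factor graph is a single cycle. We determine how far their condition can be improved when the error weight $\beta$ is large. For nonzero data and weights $-1,0,1$, the sparsity penalty above which the scheme converges from every initial value is $(\kappa_*+o(1))\beta$, with $\kappa_*$ explicit. This slope is at most one fifth of the one their condition requires, and the constant is best possible. For all but finitely many slopes we also find the exact topological entropy at large $\beta$: it is the logarithm of an integer between 1 and 16. Finally, for every $\beta>0$ we construct an open set of data and penalties on which, from almost every initial value, an inferred link appears and disappears forever. The construction also yields strange attractors.

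## 1. Introduction

A signaling network can be inferred from the responses of proteins to drugs. In the method of [1, 2], which builds on [3], each link weight is a discrete random variable. The joint probability mass function (PMF) penalizes the squared error with weight $\beta$ and the number of links with weight $\lambda$. Marginals are approximated by belief propagation (BP), with the input from the other links replaced by a Gaussian of the same mean and variance. The same approximation is known in compressed sensing as relaxed BP [4].

Choo and Kim [5] studied this iteration for three nodes and two experiments and obtained a sufficient condition for convergence by a contraction argument. Their factor graph is a single cycle. On such a graph exact BP with positive factors always converges [6], and so does BP for linear Gaussian models [7]. One might therefore expect their condition to be removable.

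The negative results known to us concern other settings. Oscillation of exact BP has been observed on graphs with many cycles [8], and chaos has been observed numerically in iterative decoding [9]. An instability of parallel message passing for large random matrices with nonzero mean is analyzed in [10]. We know of no earlier proof that relaxed BP is chaotic, and of no necessary and sufficient condition for the scheme of [5].

In this paper we prove two results for that scheme, with its parallel, undamped updates.

* Fix nondegenerate data and let $\lambda=\kappa\beta$, with $\kappa$ outside a finite set and $\beta$ large. Four explicit 0–1 matrices then decide whether the scheme converges from all initial values, and they give its topological entropy (Theorem 4). For three weight values, the slope required in [5] can always be divided by 5, and in general by no larger number (Corollary 5).
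* For every $\beta$ there is an open set of data and penalties on which the output marginal fails to converge from almost every initial value. For a positive-measure set of values of one measurement, the messages follow a Sinai–Ruelle–Bowen (SRB) measure (Theorem 10).

The mechanism is as follows. When an incoming message is undecided, its variance weakens the data term but not the penalty. The receiving link is then pushed to zero even if every possible value of the sender supports it. This folds the space of messages.

Our coding argument follows the anti-integrable method of Aubry and Abramovici [11]. The SRB measures come from the theory of Wang and Young [12–15], which is used only in Theorem 10(b).

## 2. Preliminaries

The network has measured nodes $x_1,x_2$ and a drug node $x_3$, with data $x_j^\nu$ in experiments $\nu=1,2$. The links into different nodes are inferred independently, so we consider the weights $w_{1,2},w_{1,3}$. Assume $|x_1^\nu|<1$ and put $y^\nu=\operatorname{artanh}x_1^\nu$.

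The weights lie in a finite set $W\subset\mathbb R$ with $0\in W$ and $|W|\ge2$. In [5], $W=\{-1,0,1\}$. Let $\delta(0)=0$ and $\delta(w)=1$ otherwise. Let $S$ be the simplex of PMFs on $W$, and let $m(p)$ and $V(p)$ be the mean and variance of $p\in S$.

For $j=2,3$ and $\beta,\lambda>0$, the scheme (47)–(49) of [5] is

$$P^\nu_{j,n}(w)\propto e^{-\lambda\delta(w)}\rho^{3-\nu}_{j,n}(w),\qquad
\rho^\nu_{j,n+1}(w)=\exp\left[-\beta\,\frac{\{y^\nu-wx_j^\nu-m(P^\nu_{5-j,n})x^\nu_{5-j}\}^2}{1+2\beta V(P^\nu_{5-j,n})(x^\nu_{5-j})^2}\right].\tag{1}$$

Its output is the approximate marginal PMF of $w_{1,j}$,

$$Q_{j,n}(w)\propto e^{-\lambda\delta(w)}\rho^1_{j,n}(w)\rho^2_{j,n}(w).\tag{2}$$

We call the scheme *globally convergent* if $\rho_n$ converges for every $\rho_0\in(0,1]^{4|W|}$. Equivalently, the four PMFs $P^\nu_{j,n}$ converge from all positive initial PMFs. Let $\Psi:S^4\to S^4$ be the map that updates these PMFs.

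For a triple $(a,c,y)$, define $T:S\to S$ by

$$Tp(w)\propto\exp\left[\frac{\beta g(w,m(p))}{D(p)}-\lambda\delta(w)\right],\tag{3}$$

where

$$g(w,m)=2aw(y-cm)-a^2w^2,\qquad D(p)=1+2\beta c^2V(p).$$

The two directions around the cycle do not interact. By (1), $\Psi$ is the product of two maps of the form $(p,q)\mapsto(T_2q,T_1p)$:

| Direction | $(p,q)$ | $(a,c,y)$ for $T_1$ | $(a,c,y)$ for $T_2$ |
|---|---|---|---|
| I | $(P_3^1,P_2^2)$ | $(x_2^1,x_3^1,y^1)$ | $(x_3^2,x_2^2,y^2)$ |
| II | $(P_2^1,P_3^2)$ | $(x_3^1,x_2^1,y^1)$ | $(x_2^2,x_3^2,y^2)$ |

Within one direction, we read the subscripts of $T_1,T_2$ and of their associated quantities modulo 2. An *orbit* is a sequence with $p_{n+1}=T_np_n$. It is *full* if it is indexed by $\mathbb Z$. Each direction of the scheme consists of two interleaved orbits.

## 3. Results

### 3.1. Transition Matrices and Orbits for Large β

Fix a direction. For $u\in W$ and $i=1,2$, define the *gain*

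$$G_i(u)=\max_{w\in W}g_i(w,u)\ge0 .$$

In Sections 3.1 and 3.2 we assume the following for both directions.

**(H)** The four numbers $x_2^\nu,x_3^\nu$ are nonzero, and each positive gain $G_i(u)$ is attained at a single point $b_i(u)$.

For $W=\{-1,0,1\}$ the second requirement is automatic, since $g(1,u)+g(-1,u)=-2a^2<0$.

For $\kappa>0$, define matrices indexed by $W$:

$$A_i(u,u')=\begin{cases}1&\text{if }G_i(u)>\kappa\text{ and }u'\in\{0,b_i(u)\},\\0&\text{otherwise.}\end{cases}\tag{4}$$

A sequence $(u_n)$ is *$\kappa$-admissible* if $A_n(u_n,u_{n+1})=1$ for all $n$. Let $d(\kappa)$ be the spectral radius of $A_1A_2$. It is nonincreasing in $\kappa$, and it is either 0 or at least 1. Put $r_i(u)=b_i(u)$ if $G_i(u)>\kappa$, and $r_i(u)=0$ otherwise.

We call $\kappa$ *regular* if it is not a gain in either direction. This excludes at most $4|W|$ values. We say that $p$ has *leader* $u$ if $p(u)>1/2$, and we set

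$$N_u=\{p\in S:p(u)>1-\beta^{-5}\},\qquad N=\bigcup_{u\in W}N_u .$$

In this subsection, constants and the meaning of "large $\beta$" depend only on the data, on $W$, and on the fixed slopes $\kappa,\kappa_0,\kappa_1$.

**Lemma 1.** *Let $0<\kappa_0<\kappa_1$. There are $C,\eta>0$ such that the following hold for large $\beta$, all $\lambda\ge\kappa_1\beta$, all $p\in S$, and $q=T_ip$.*

*(a) If $q\notin N_0$, then $p$ has a leader $u$, and*

$$p(u)\ge1-C/\beta,\qquad G_i(u)>\kappa_0,\qquad q(w)\le e^{-\eta\beta}q(b_i(u))\quad(w\notin\{0,b_i(u)\}).$$

*(b) The derivative of $T_i$ at $p$ has norm at most $C\beta^2(1-\max q)$.*

*Proof.* Drop the index $i$ and let $\kappa'=(\kappa_0+\kappa_1)/2$. If $g(w,m)/D\le\kappa'$ for all $w\neq0$, then $q(w)\le e^{-(\kappa_1-\kappa')\beta}$ for these $w$, so $q\in N_0$.

Otherwise some $w$ has $g(w,m)>\kappa'D\ge\kappa'$. Since $g$ is bounded, $D=O(1)$, and hence $V(p)=O(1/\beta)$. If $\omega$ is the smallest gap in $W$, then

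$$V(p)=\tfrac12\sum_{w,w'}p(w)p(w')(w-w')^2\ge\tfrac12\omega^2(1-\max p).$$

Thus $p(u)=1-O(1/\beta)$ for some $u$, and $m=u+O(1/\beta)$. It follows that $G(u)\ge\kappa'-O(1/\beta)>\kappa_0$. For $w\notin\{0,b(u)\}$ the penalties cancel, and (H) gives

$$\log\frac{q(w)}{q(b(u))}=\beta\,\frac{g(w,m)-g(b(u),m)}{D}\le-\eta\beta .$$

This proves (a).

For (b), let $\ell_w$ be the exponent in (3). Its gradient in $p$ is $O(\beta^2)$, uniformly in $\lambda$. Now use $dq(w)=\sum_{w'\ne w}q(w)q(w')(d\ell_w-d\ell_{w'})$ and $\sum_{w\ne w'}q(w)q(w')\le2(1-\max q)$. □

**Lemma 2.** *Suppose that $d(\kappa_0)=0$ and $\kappa_1>\kappa_0$. For large $\beta$ and all $\lambda\ge\kappa_1\beta$, the odd terms and the even terms of every orbit converge. The two limits do not depend on the orbit.*

*Proof.* By Lemma 1(a), the leaders along a stretch of an orbit outside $N_0$, with its last term omitted, are $\kappa_0$-admissible. Since $A_1A_2$ is nilpotent, such stretches have bounded length. So every orbit visits $N_0$.

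We claim that, after exchanging the indices 1 and 2 if necessary,

$$T_2(N_0)\subset N_0,\qquad T_2T_1(N_0)\subset N_0 .\tag{5}$$

If $G_1(0),G_2(0)\le\kappa_0$, this follows from Lemma 1(a). Otherwise, say $G_1(0)>\kappa_0$. Then $G_2(u)\le\kappa_0$ for both $u\in\{0,b_1(0)\}$, because otherwise $0,u,0,u,\dots$ would be admissible. Taking $u=0$ gives the first inclusion. For $p\in N_0$, Lemma 1(a) shows that any leader of $T_1p$ lies in $\{0,b_1(0)\}$. A second application gives $T_2T_1p\in N_0$.

By (5), every orbit lies in $N_0$ at all large odd times. By Lemma 1(b), the derivative of $T_2T_1$ on the convex set $N_0$ is $O(\beta^{-3})\cdot O(\beta^2)$. Banach's fixed-point theorem on $\overline{N_0}$ completes the proof. □

**Lemma 3.** *Let $\kappa$ be regular, $\lambda=\kappa\beta$, and $\beta$ large.*

*(a) An orbit that meets $N$ stays in $N$ and approaches one of finitely many periodic orbits.*

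*(b) Let $\Lambda$ be the set of full orbits that avoid $N$. Taking leaders is a homeomorphism from $\Lambda$ onto the set of bi-infinite $\kappa$-admissible sequences. Along these orbits, $1-\max p_n$ lies between two positive multiples of $1/\beta$.*

*Proof.* (a) On $N_u$ we have $D=1+O(\beta^{-4})$. The exponent in (3) is therefore $\beta\{g_i(w,u)-\kappa\delta(w)+o(1)\}$, and $g_i(w,u)-\kappa\delta(w)$ has the unique maximizer $r_i(u)$. Hence $T_i(N_u)\subset N_{r_i(u)}$, with derivative $O(\beta^{-3})$ by Lemma 1(b). The leaders are thus eventually periodic, and Banach's theorem applies to each of their finitely many cycles.

(b) We proceed in three steps.

*Step 1 (leaders are admissible).* Apply Lemma 1 with $\kappa_1=\kappa$ and with $\kappa_0$ so close to $\kappa$ that no gain lies in $(\kappa_0,\kappa]$. It shows that every orbit in $\Lambda$ has leaders and that they are $\kappa$-admissible.

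*Step 2 (every admissible sequence occurs).* Fix an admissible sequence $(u_n)$. Put $s_n=b_{n-1}(u_{n-1})\ne0$, and define $u_n'$ by $\{u_n,u_n'\}=\{0,s_n\}$. We describe a positive PMF $p_n$ by the coordinates

$$t_n=\beta\,\frac{p_n(u_n')}{p_n(u_n)},\qquad \zeta_n(w)=\beta^2\frac{p_n(w)}{p_n(s_n)}\quad(w\notin\{0,s_n\}).$$

Let $\mathbf e_u$ be the point mass at $u$. On bounded sets of nonnegative coordinates, in the $C^1$ norm,

$$p_n=\mathbf e_{u_n}+(t_n/\beta)(\mathbf e_{u_n'}-\mathbf e_{u_n})+O(\beta^{-2}).$$

Writing $m_n=m(p_n)$ and $D_n=D_n(p_n)$, we obtain, again in $C^1$,

$$m_n=u_n+O(1/\beta),\qquad D_n=1+2c_n^2s_n^2t_n+O(1/\beta).\tag{6}$$

Let $e_n=1$ if $u_n=0$, and $e_n=-1$ otherwise. The equation $p_{n+1}=T_np_n$ is equivalent to

$$D_n=\frac{g_n(s_{n+1},m_n)}{\kappa+e_{n+1}\beta^{-1}\log(t_{n+1}/\beta)},\tag{7}$$

$$\zeta_{n+1}(w)=\beta^2\exp\left[\beta\,\frac{g_n(w,m_n)-g_n(s_{n+1},m_n)}{D_n}\right].\tag{8}$$

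Set

$$t_n^*=\frac{G_n(u_n)/\kappa-1}{2c_n^2s_n^2}>0,\qquad B_n=\{|t_n-t_n^*|\le t_n^*/2,\ 0\le\zeta_n(w)\le1\}.$$

Only finitely many different boxes $B_n$ occur. Denote the right side of (7) by $E_n$, and rewrite (7) as

$$t_n=t_n+\frac{E_n-D_n}{2c_n^2s_n^2}.\tag{9}$$

By (6), the right side of (9) equals $t_n^*+O(\beta^{-1}\log\beta)$ in $C^1(B_n\times B_{n+1})$. By (H), the right side of (8) is positive and exponentially small in $C^1(B_n)$.

These right sides therefore define a contraction of $\prod_{n\in\mathbb Z}B_n$ in the supremum norm. Its unique fixed point is a full orbit with leaders $(u_n)$. Along it, $1-\max p_n$ has exact order $1/\beta$, so it belongs to $\Lambda$.

*Step 3 (uniqueness).* Take any orbit in $\Lambda$ with leaders $(u_n)$. Lemma 1(a) and $p_n\notin N$ give

$$\zeta_n(w)\le\beta^2e^{-\eta\beta},\qquad \tfrac12\beta^{-5}\le p_n(u_n')\le C/\beta .$$

Thus $t_n=O(1)$ and $\log t_n=O(\log\beta)$. Now (6) and (7) give $t_n=t_n^*+o(1)$ uniformly in $n$. The orbit lies in $\prod B_n$, so it is the one found in Step 2.

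Finally, $\Lambda$ is compact in the product topology and the leader map is continuous. The bijection is therefore a homeomorphism. □

### 3.2. A Necessary and Sufficient Condition for Large β

Write $d_{\rm I},d_{\rm II}$ for the functions $d$ of the two directions, and define

$$\kappa_*=\inf\{\kappa>0:d_{\rm I}(\kappa)=d_{\rm II}(\kappa)=0\}.$$

This number is 0 or one of the gains. Let $\lambda_c(\beta)$ be the infimum of those $\lambda_0>0$ for which the scheme is globally convergent at every $\lambda\ge\lambda_0$.

**Theorem 4.** *Assume (H).*

*(a) Let $\kappa$ be regular and $\lambda=\kappa\beta$. For all sufficiently large $\beta$, the scheme is globally convergent if and only if $\kappa>\kappa_*$, and*

$$h_{\rm top}(\Psi)=\log\max\{1,d_{\rm I}(\kappa)\}+\log\max\{1,d_{\rm II}(\kappa)\}.\tag{10}$$

*(b) $\lambda_c(\beta)/\beta\to\kappa_*$ as $\beta\to\infty$.*

*Proof.* Let $\kappa_1>\kappa_*$. Lemma 2, with $\kappa_0\in(\kappa_*,\kappa_1)$, gives global convergence for large $\beta$ and all $\lambda\ge\kappa_1\beta$.

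Now let $\kappa<\kappa_*$ be regular. In one direction $d(\kappa)\ge1$, so $\Lambda\ne\emptyset$ by Lemma 3(b). Start one of the two interleaved orbits on an orbit from $\Lambda$, and start the other at a positive PMF in $N$. For a fixed message $P_n$ of this direction, $1-\max P_n$ is then alternately of order $1/\beta$ and below $\beta^{-5}$. So the scheme does not converge. This proves the criterion in (a), and also (b).

For (10) we use standard properties of entropy [16]. The square of $(p,q)\mapsto(T_2q,T_1p)$ is $T_2T_1\times T_1T_2$. Each factor has as its inverse limit the space of full orbits with the shift by two. The entropy of one direction therefore equals the entropy of this shift.

By Lemma 3(a), the shift has only finitely many recurrent points outside $\Lambda$. By the variational principle, its entropy is that of $\Lambda$, or 0 if $\Lambda$ is empty. By Lemma 3(b), a nonempty $\Lambda$ is conjugate to a subshift of finite type with entropy $\log d(\kappa)$. Adding the two directions gives (10). □

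We now compare this with [5]. Put

$$K=\max_{\nu,j}K_j^\nu,\qquad K_j^\nu=(|y^\nu|+|x_j^\nu|+2|x_{5-j}^\nu|)^2 .$$

Lemmas 7 and 8 of [5], on which its Theorem 9 rests, require $2\beta(e^{-\lambda}U^\nu_{j,\beta,\lambda}x_j^\nu)^2<1$, where $U^\nu_{j,\beta,\lambda}\ge\frac13e^{\beta K_j^\nu}$. For large $\beta$ this forces $\lambda>K\beta$.

**Corollary 5.** *Let $W=\{-1,0,1\}$ and $x_2^\nu,x_3^\nu\ne0$.*

*(a) $\kappa_*\le K/5$, with equality for some data.*

*(b) $d_{\rm I}(\kappa),d_{\rm II}(\kappa)\in\{0,1,2,3,4\}$. Hence (10) is the logarithm of an integer between 1 and 16.*

*Proof.* (a) For any of the four maps, put $Y=|y|+|c|$. Its positive gains are at most $2|a|Y-a^2$, whereas

$$K\ge(Y+2|a|)^2=5(2|a|Y-a^2)+(Y-3|a|)^2 .$$

So every gain is at most $K/5$, and the same holds for $\kappa_*$.

For equality, take $x_2^1=x_3^2=t$, $x_3^1=x_2^2=-t$ and $y^1=y^2=2t$, with $0<t<1$. Then $K=25t^2$. In direction I we have $G_i(1)=5t^2$ and $b_i(1)=1$. The constant sequence 1 is thus admissible for all $\kappa<5t^2$.

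(b) Write $A_i=U_iB$, where $U_i(u,s)=\mathbf 1[r_i(u)=s]$ and $B(s,u')=\mathbf 1[u'\in\{0,s\}]$ for $s=\pm1$. Then $d$ is the spectral radius of $M_1M_2$, where $M_i=BU_i$ is the $2\times2$ matrix

$$M_i(s,s')=\mathbf 1[r_i(0)=s']+\mathbf 1[r_i(s)=s'].$$

Its row sums are at most 2, so $d\le4$. If some $M_i$ is singular, then $d=\operatorname{tr}M_1M_2$ is an integer. It remains to show that a nonsingular $M_i$ has equal row sums, since $d$ is then the product of the two common sums.

If $r_i(0)=0$, both sums must be 1. If $r_i(0)=\sigma\ne0$, then $r_i(s)=\sigma$ for some $s=\pm1$, because $g_i(\sigma,\cdot)$ is affine. Nonsingularity forces $r_i(-s)=-\sigma$, and both sums are 2. □

*Remark 6.* The largest entropy occurs for noise-free data from two activating links. If $x_2^\nu,x_3^\nu>0$ and $y^\nu=x_2^\nu+x_3^\nu$, then $g(1,u)\ge a^2$ for $u=-1,0,1$. So $d_{\rm I}=d_{\rm II}=4$ whenever $\kappa<\min_{\nu,\,j=2,3}(x_j^\nu)^2$, and the entropy is $\log16$ for large $\beta$.

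### 3.3. Failure from Almost Every Initial Value

Theorem 4 makes no claim about typical initial values, and in that regime chaos coexists with attracting periodic orbits. We now construct data for which typical initial values fail. From here on, $W=\{-1,0,1\}$.

An *SRB measure* is an invariant probability measure with a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds. A point is *generic* for it if the empirical measures of its orbit converge to it. Such an orbit cannot approach a periodic orbit.

We use the following special case of the results of Wang and Young. The existence statement is in [12, 14], the statement on almost every point is in [12, 15], and the one-dimensional hypotheses are discussed in [13]. See also [17, Section 3.2].

**Theorem 7 (Wang and Young).** *Let $I,J$ be compact intervals, $\alpha_*\in\operatorname{int}J$, and $X=I\times[-1,1]$. Let $F_\alpha:X\to\operatorname{int}I$ $(\alpha\in J)$ be a smooth family, and put $f_\alpha=F_\alpha(\cdot,0)$. Assume the following.*

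*(i) $f_{\alpha_*}$ has negative Schwarzian derivative and only repelling periodic orbits. It has one critical point $\hat z$, which is nondegenerate and at positive distance from its forward iterates.*

*(ii) At $\alpha_*$, the critical value of $f_\alpha$ and the continuation of $f_{\alpha_*}(\hat z)$ with fixed itinerary have different derivatives in $\alpha$.*

*(iii) $\partial_\xi F_{\alpha_*}(\hat z,0)\ne0$, where $\xi$ is the second coordinate.*

*Fix $L\geq1$. Let $R_\alpha:X\to X$ be embeddings for which $\max_X|\det DR_\alpha|\le L\min_X|\det DR_\alpha|$. Suppose that $R_\alpha$ is sufficiently close to $(F_\alpha,0)$ in $C^3(X\times J)$. Then, for a positive-measure set of $\alpha$, Lebesgue almost every point of $X$ is generic for an ergodic SRB measure of $R_\alpha$.*

We take

$$I=[-2,2],\qquad F_\alpha(z,\xi)=\tanh(\alpha-3z^2+\xi).\tag{11}$$

**Lemma 8.** *There is $\alpha_*\in(2,2.1)$ at which (11) satisfies (i)–(iii). Moreover, $f=f_{\alpha_*}$ has a fixed point $z_*>0$ with $0.40<z_*^2<0.46$. The only bi-infinite orbit of $f$ in $[-1/3,2]$ is the constant $z_*$, and there is none in $[-2,1/3]$.*

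*Proof. Step 1 (the parameter).* The substitution $z=\tanh\tau$ turns $f_\alpha$ into $h_\alpha(\tau)=\alpha-3\tanh^2\tau$. On $[2,2.1]$ we have

$$|h_\alpha'(\alpha)|\le6\operatorname{sech}^22<\tfrac12 .\tag{12}$$

So $\theta(\alpha)=-h_\alpha(\alpha)$ decreases there, from $0.788\ldots$ to $0.725\ldots$. The function $h_\alpha(\theta(\alpha))-\theta(\alpha)$ equals $-0.08\ldots$ at 2 and $0.22\ldots$ at 2.1. Let $\alpha_*$ be a zero of it, and put $z_*=\tanh\theta(\alpha_*)$. Then

$$f^2(0)=-z_*,\qquad f(\pm z_*)=z_*,\qquad 3z_*^2=\alpha_*-\theta(\alpha_*)\in(1.21,1.38).$$

In particular, $f'(z_*)=-6z_*(1-z_*^2)<-2$.

*Step 2 (conditions (i) and (iii)).* Both $\tanh$ and quadratic polynomials have negative Schwarzian derivative, and hence so does $f$. The critical point 0 is nondegenerate and does not recur. Condition (iii) is immediate.

For $t\ge0$ we have $3\tanh^2t-t\le2$. This follows from $\tanh t\le t$ when $t\le1$, and from $\tanh t\le1$ when $t\ge1$. Thus $h_{\alpha_*}(-t)>-t$, and so

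$$f(z)>z\qquad(-2\le z\le0).\tag{13}$$

All periodic orbits therefore lie in the invariant interval $[-z_*,f(0)]$. By Singer's theorem [18, Section II.6], a nonrepelling periodic orbit of a map with negative Schwarzian derivative attracts a critical point or an endpoint. Here all three points land on the repelling point $z_*$. This proves (i).

*Step 3 (condition (ii)).* Work in the coordinate $\tau$. The critical value is $\alpha$, with derivative 1. The positive fixed point $\tau(\alpha)$ has derivative $1/(1-h_\alpha'(\tau(\alpha)))>0$. The continuation $Y(\alpha)$ solves $h_\alpha(Y)=-\tau(\alpha)$. By (12),

$$Y'(\alpha_*)=\frac{1+\tau'(\alpha_*)}{|h'_{\alpha_*}(\alpha_*)|}>2 .$$

*Step 4 (bi-infinite orbits).* If $|z|\le1/3$, then $f(z)\ge\tanh(5/3)>0.93$ and $f^2(z)<\tanh(-0.49)<-1/3$.

An orbit in $[-2,1/3]$ must therefore stay in $[-2,-1/3]$, which contradicts (13). Likewise, an orbit in $[-1/3,2]$ must stay above $1/3$. If it is not the constant $z_*$, it contains a point of $(1/3,z_*)$, because $f$ decreases on $[0,2]$.

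The map $f^2$ increases on $[0,z_*]$, and $f^2(z)<z$ just to the left of $z_*$. A largest fixed point of $f^2$ in $[0,z_*)$ would have multiplier in $[0,1]$, contrary to (i). Hence $f^2(z)<z$ on all of $[0,z_*)$, and the orbit eventually falls below $1/3$. This is a contradiction. □

We next realize (11) in direction I. The maps (3) depend only on $\lambda$ and $\sqrt{2\beta}\,(a,c,y)$, so we first take $\beta=1/2$. Put $H=ay-a^2/2-\lambda$. For small $\varepsilon>0$, define $\lambda=\varepsilon^{-3}$ and positive numbers $a_i,c_i,y_i$ by

$$\begin{aligned}
c_1^2&=96\varepsilon,& a_1c_1&=\varepsilon,& H_1&=24\varepsilon^{-2}-2\alpha,\\
c_2^2&=\varepsilon^5,& a_2c_2&=2\varepsilon,& H_2&=\varepsilon .
\end{aligned}\tag{14}$$

Only $y_1$ depends on $\alpha$. On the plane $\sum_wp(w)=1$ we use the coordinates

$$p(1)/p(0)=e^{\varepsilon z},\qquad p(-1)=\varepsilon^2\xi/96 .\tag{15}$$

Negative values of $\xi$ are allowed, since (3) makes sense whenever $D>0$.

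**Lemma 9.** *For small $\varepsilon$ and $\alpha\in[2,2.1]$, the map $R_\alpha=T_2T_1$ has the following properties in the coordinates (15).*

*(a) $R_\alpha=(F_\alpha,0)+O(\varepsilon)$ in $C^3(X\times[2,2.1])$.*

*(b) $R_\alpha$ is an embedding on $X$ and on $S$, and it maps both into $\operatorname{int}X$. The determinant bound of Theorem 7 holds with $L$ independent of $\varepsilon$.*

*(c) Let $(z_k,\xi_k)$ be the coordinates of $P^1_{3,2k}$. For every initial value and every $k\ge1$,*

$$Q_{2,2k+1}(1)=\tfrac12(1-z_{k+1})+O(\varepsilon),\qquad Q_{2,2k+1}(0)=\tfrac12(1+z_{k+1})+O(\varepsilon).$$

*Proof.* Let $\ell_\pm(p)=\log(p(\pm1)/p(0))$. From (3),

$$\ell_+(Tp)=\frac{H-acm-\lambda c^2V}{1+c^2V},\qquad
\ell_+(Tp)+\ell_-(Tp)=-2\lambda-a^2+\frac{(ac)^2V}{1+c^2V}.\tag{16}$$

(a) Put $\pi=p(-1)$ and $\sigma=1/(1+e^{-\varepsilon z})$. With all errors in $C^3$,

$$V(p)=(1-\pi)\sigma(1-\sigma)+\pi(1-\pi)(1+\sigma)^2=\frac14-\frac{\varepsilon^2z^2}{16}+\frac{\varepsilon^2\xi}{48}+O(\varepsilon^3).$$

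Since $\lambda c_1^2=96\varepsilon^{-2}$, the PMF $q=T_1p$ satisfies

$$\ell_+(q)=-2(\alpha-3z^2+\xi)+O(\varepsilon),\qquad q(-1)=O(e^{-2\lambda}).$$

Hence $1-2m(q)=F_\alpha(z,\xi)+O(\varepsilon)$. By (16), the coordinates of $T_2q$ are

$$z'=\frac{1-2m(q)-\varepsilon V(q)}{1+\varepsilon^5V(q)},\qquad \xi'=O(\varepsilon^{-2}e^{-2\lambda}).\tag{17}$$

This proves (a).

(b) The pair $(m,V)$ determines $p$. The second identity in (16) recovers $V$ from $Tp$, and the first then recovers $m$. So $T$ is injective.

For $q=Tp$, the maps $(m,V)\mapsto(\ell_+(q),\ell_-(q))\mapsto(q(1),q(-1))\mapsto(m(q),V(q))$ have absolute Jacobians $|ac|^3/D^3$, $q(-1)q(0)q(1)$, and 2. Therefore

$$|\det DT|=2|ac|^3\,q(-1)q(0)q(1)/D^3>0 .$$

Consider either step of $R_\alpha$ on $X$. The quantities $D$, $q(0)$, $q(1)$ and $q(-1)e^{2\lambda+a^2}$ lie between positive constants, by (16). The Jacobian of the chart (15) also varies by a bounded factor on $X$. This gives the determinant bound.

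Part (a) gives $R_\alpha(X)\subset\operatorname{int}X$. For $p\in S$, the inequalities $a_i>0$ and $y_i>c_i$ give $T_ip(-1)\le e^{-\lambda}$. So $-e^{-\lambda}\le m(T_1p)\le1$, and the formula for $z'$ in (17) gives $|z'|\le1+O(\varepsilon)$. Also $0<\xi'\le96\varepsilon^{-2}e^{-\lambda}$. Thus $R_\alpha(S)\subset\operatorname{int}X$.

(c) By (14), each of $c_2y_2$, $a_2c_2$ and $c_2^2$ is $O(\varepsilon)$. Hence $\rho^2_{2,n}(\pm1)/\rho^2_{2,n}(0)=1+O(\varepsilon)$ for all $n\ge1$. By (1) and (2), $Q_{2,n}=P^2_{2,n}+O(\varepsilon)$. Now apply (17) to $q=P^2_{2,2k+1}=T_1P^1_{3,2k}$. □

**Theorem 10.** *Let $W=\{-1,0,1\}$ and $\beta>0$. There are a nonempty open interval $J'\subset(-1,1)$ of values of $x_1^1$ and a nonempty open set $\mathcal O$ of values of*

$$(x_1^2,x_2^1,x_2^2,x_3^1,x_3^2,\lambda)\in(-1,1)^3\times\mathbb R^2\times(0,\infty)$$

*such that the following hold at each point of $\mathcal O$.*

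*(a) For every $x_1^1\in J'$ and almost every $\rho_0\in(0,1]^{12}$, each of the inequalities*

$$Q_{2,n}(1)>0.6,\qquad Q_{2,n}(0)>0.6$$

*holds for infinitely many $n$.*

*(b) For a positive-measure set of $x_1^1\in J'$ and almost every $\rho_0$, the sequence $(P^1_{3,2k})_k$ is generic for an ergodic SRB measure of $T_2T_1$.*

*Proof.* Put $R^0=(F_{\alpha_*},0)$. We first show that if an embedding $R:X\to X$ is sufficiently $C^1$-close to $R^0$, then almost every orbit visits both $\{z<-1/3\}$ and $\{z>1/3\}$ infinitely often.

At $(z_*,0)$ we have $\partial_zF_{\alpha_*}<-2$ and $|\partial_\xi F_{\alpha_*}|<0.6$. Choose a small closed rectangle $U$ around this point on which both inequalities hold. For $R$ close to $R^0$, its first component satisfies them too, and the partial derivatives of its second component are below 0.1 in absolute value.

If two points of $U$ satisfy $|\Delta\xi|\le|\Delta z|$, their images then satisfy

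$$|\Delta z'|\ge1.4|\Delta z|,\qquad|\Delta\xi'|\le|\Delta z'| .$$

So each horizontal line contains at most one point whose forward orbit stays in $U$. These points form a null set, and so do their preimages under the iterates of $R$.

If $R$ is close enough to $R^0$, every forward orbit contained in $\{z\ge-1/3\}$ eventually stays in $U$. Otherwise, take maps tending to $R^0$ and such orbits that lie outside $U$ at later and later times. Shift those times to 0 and pass to a limit. This gives a bi-infinite orbit of $f$ in $[-1/3,2]$ other than $z_*$, contrary to Lemma 8. The same argument shows that no forward orbit is contained in $\{z\le1/3\}$. This proves the assertion about $R$.

Choose a short interval $J$ around $\alpha_*$, and then a small $\varepsilon$. By Lemma 9, both this assertion and Theorem 7 apply to $R_\alpha$, $\alpha\in J$. We may also assume that the errors in Lemma 9(c) are below 0.01.

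Divide the data in (14) by $\sqrt{2\beta}$. Since $a_1,c_2\to0$, we may assume $|x_2^\nu|<1$. Let $J'$ be the range of $x_1^1=\tanh(y_1/\sqrt{2\beta})$ for $\alpha\in\operatorname{int}J$. With $\varepsilon$ fixed, all the estimates just used concern continuous quantities on compact sets. After doubling the constants, they persist when the other five data and $\lambda$ vary in a small open set $\mathcal O$.

Finally, $\rho_0\mapsto P^1_{3,2}$ is a submersion into $\operatorname{int}X$, so null sets have null preimages. Part (a) follows from the assertion above and Lemma 9(c). Part (b) follows from Theorem 7. □

## 4. Numerical Examples

The numbers below are rounded evaluations of the formulas above, with $W=\{-1,0,1\}$. No simulation is involved.

*Step 1 (data and gains).* Take the data of [5, Figure 6]:

$$(x_1^1,x_2^1,x_3^1)=(0.7059,\,0.6807,\,-0.4108),\qquad(x_1^2,x_2^2,x_3^2)=(0.4996,\,0.5448,\,0.6262).$$

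| Map | $G(-1)$ | $G(0)$ | $G(1)$ | $b(u)$ where $G(u)>0$ |
|---|---|---|---|---|
| I, $T_1$ | 0.174 | 0.733 | 1.293 | 1 |
| I, $T_2$ | 0.977 | 0.295 | 0 | 1 |
| II, $T_1$ | 1.113 | 0.553 | 0 | −1 |
| II, $T_2$ | 0.983 | 0.301 | 0 | 1 |

*Step 2 (behavior for large β).* For regular $\kappa=\lambda/\beta$, Theorem 4 gives the following.

| Range of $\kappa$ | $(d_{\rm I},d_{\rm II})$ | Entropy | Globally convergent |
|---|---|---|---|
| $(0,\,0.295)$ | $(2,2)$ | $\log4$ | no |
| $(0.295,\,0.301)$ | $(0,2)$ | $\log2$ | no |
| $(0.301,\,0.553)$ | $(0,1)$ | 0 | no |
| $(0.553,\,\infty)$ | $(0,0)$ | 0 | yes |

The true slope is $\kappa_*\approx0.553$, while the condition of [5] requires $K\approx7.03$.

*Step 3 (all five values of d).* Take $(y^1,x_2^1,x_3^1)=(0.3,0.2,-0.1)$ and $(y^2,x_2^2,x_3^2)=(0.5,0.8,0.1)$. In direction I, for $u=-1,0,1$,

$$G_1=(0.04,0.08,0.12),\quad b_1=(1,1,1),\qquad G_2=(0.25,0.09,0.05),\quad b_2=(1,1,-1).$$

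As $\kappa$ crosses $0.04$, $0.05$, $0.08$ and $0.09$, the number $d_{\rm I}$ takes the values $4,3,2,1,0$ in turn. So every value of $d$ allowed by Corollary 5(b) occurs.

## 5. Conclusions and Future Work

A condition on the parameters cannot be dropped from the theorem of [5], although exact BP converges on the same graph. For nondegenerate data and large $\beta$, we have found the optimal condition to first order, and the exact entropy at every regular slope. For suitable data, the inferred network keeps changing from almost every initial value.

These results concern three nodes, two experiments and parallel, undamped updates. With more experiments, each message combines several variances, and the coding in Lemma 3 no longer reduces to one scalar equation per step. We leave that case open, together with the second-order term of $\lambda_c(\beta)$.
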